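# Polynomial-time estimation and low-degree lower bounds for a continuous-discrete density with unknown label order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet estimators of a continuous-discrete density place the labels of the discrete variable on a line. Nominal labels come with no such order. We consider $n$ observations with $m$ equally likely labels, where $m$ is a fixed power of $n$ with exponent in $(0,1)$. The labels have unobserved independent uniform positions, and the density is $s$-Hölder jointly in the position and in $x\in[0,1]^d$. For all $s>0$ and $d\ge1$ we find an explicit rate $\rho$ with two properties. For every $\delta>0$, a polynomial-time estimator has squared $L^2$ risk $O(n^{\delta}\rho^2)$, and all estimators of degree at most a small power of $n$ have worst-case risk at least of order $n^{-\delta}\rho^2$. The rate $\rho$ is polynomially slower than the minimax rate exactly on an explicit range of $m$. For $d=1$ it has five regimes. The lower bound concerns low-degree estimators, not all polynomial-time algorithms.

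**Keywords:** Continuous-discrete density; Wavelets; Unknown order; Statistical-computational gap; Low-degree estimators

## 1 Introduction

### 1.1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair in which $X$ is continuous and $Y$ takes values in $[m]=\{1,\dots,m\}$. The aim is to estimate the joint density $f(x,v)$. In reliability, for example, $X$ is a failure time and $Y$ names the component that failed.

Chesneau, Dewan and Doosti [3] and Hu, Zeng and Wang [10] put the labels on a line, extend $f$ to a function $f_*$ of continuous variables, and estimate $f_*$ by wavelets. They keep $m$ fixed. When $m$ grows, smoothness across labels improves the rate [9, 17]. These methods need the order of the labels, which the names of components or diagnoses do not reveal. We therefore study the model

$$f(x,v)=\frac1m f_*(x,t_v),\qquad x\in[0,1]^d,\quad v\in[m], \tag{1.1}$$

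where $f_*$ is smooth and the positions $t_1,\dots,t_m\in[0,1]$ are unknown. How much of the gain from smoothing survives, and how much of it can a fast algorithm obtain?

Unknown orders have been studied in seriation [7] and in graphon estimation [8, 15]. The closest work concerns clustering $m$ points from a mixture of $K$ standard Gaussians in $\mathbb R^D$. The thresholds $\sqrt D$ and $K\sqrt{D/m}$ for the squared separation appear in [6, 13]. To our knowledge, the further threshold $K/m^{1/4}$ is due to Carpentier and Verzelen [2], who give a low-degree lower bound and a non-spectral algorithm. Liu and Li [14] reach nearly optimal separation from a sufficiently large polynomial number of points.

These results do not cover (1.1). Here the conditional densities fill a curve, so there are no separated clusters. Smoothness above one is not captured by clustering at all. The noise is not Gaussian, and its covariance is unknown.

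This paper gives a polynomial-time estimator and a low-degree lower bound with the same exponent for (1.1). The estimator rests on a denoising theorem that attains all three thresholds from replicated observations, with no separation assumption and only a covariance bound on the noise.

### 1.2 Notations and definitions

Fix $s>0$, $d\ge1$ and $H>1$. Let $\mathcal F$ consist of the functions $f_*$ on $[0,1]^{d+1}$ that have $s$-Hölder norm at most $H$ and for which every $f_*(\cdot,t)$ is a probability density. For noninteger $s$ this is a ball of densities in the Besov space $B^s_{\infty,\infty}$.

The positions $t_v$ are i.i.d. uniform on $[0,1]$ and unobserved. Given them, the observations are i.i.d. from (1.1). For an estimator $\hat f=(\hat f_v)_{v\le m}$ of the conditional densities, put

$$\mathcal R(\hat f)=\sup_{f_*\in\mathcal F}E\,\frac1m\sum_{v=1}^m\|\hat f_v-f_*(\cdot,t_v)\|_2^2 .$$

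Let $k=n/m$ be the mean number of observations per label. We assume throughout that $m\sim k^a$ for a fixed $a>0$ and that $n$ is large. The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide constants that depend only on fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\ln^2m}$. This property is preserved by polynomially many intersections.

A function of $X_1,\dots,X_n$ has *degree at most $L$* if it is a sum of square-integrable functions, each depending on at most $L$ of the $X_i$. This is the coordinate degree of [12]. An estimator has degree at most $L$ if each $\hat f_v$ has this property for every fixed value of $(Y_1,\dots,Y_n)$. All polynomials of degree $L$ in the empirical wavelet coefficients qualify. Lower bounds for low-degree estimators are a standard form of evidence for computational hardness [18].

*Polynomial time* means polynomially many real arithmetic operations and eigendecompositions of matrices of polynomial size. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for linear maps. We write $\|\cdot\|_F$ for the Frobenius norm and $\lambda_i$ for the $i$th largest eigenvalue, taken to be zero beyond the dimension.

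### 1.3 Main results

Define

$$\rho_0=\max\Big\{k^{-\frac12},\ \min\big(k^{-\frac s{2s+d}},\,n^{-\frac s{2s+d+1}}\big)\Big\},$$

$$\rho_1=\min\Big\{k^{-\frac{2s}{4s+d}},\ \max\big((nk)^{-\frac s{4s+d+2}},\,(km^{1/4})^{-\frac s{2s+1}}\big)\Big\},\qquad \rho=\max(\rho_0,\rho_1).$$

At accuracy $x$, the curve $t\mapsto f_*(\cdot,t)$ has $K=x^{-1/s}$ pieces and each density has $D=K^d$ relevant coefficients. With this notation, $\rho_0$ and $\rho_1$ are the respective solutions $x$ of

$$kx^2=\max\Big\{1,\min\Big(D,\frac{KD}m\Big)\Big\},\qquad kx^2=\min\Big\{\sqrt D,\max\Big(K\sqrt{\frac Dm},\frac K{m^{1/4}}\Big)\Big\}. \tag{1.2}$$

The first theorem is a benchmark, proved by standard arguments.

**Theorem 1.1** *With the infimum over all estimators, $\rho_0^2\lesssim\inf_{\hat f}\mathcal R(\hat f)\lesssim\rho_0^2\ln n$.*

The next two theorems are the main results.

**Theorem 1.2** *For every $\delta>0$ there is $c>0$ such that every estimator of degree at most $n^c$ satisfies $\mathcal R(\hat f)\gtrsim n^{-\delta}\rho^2$.*

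**Theorem 1.3** *For every $\delta>0$ there is a polynomial-time estimator, depending on $s,H,\delta$, with $\mathcal R(\hat f)\lesssim n^\delta\rho^2$. The same bound holds if the positions are an arbitrary unknown permutation of the grid $\{v/m\}$.*

*Remark 1.1* In the two-dimensional setting of [3, 10], that is $d=1$, the rates are as follows.

| Range of $a$ | $\rho$ | Compared with $\rho_0$ |
|---|---|---|
| $a\le\frac1{2s+1}$ | $k^{-s/(2s+1)}$ | same order |
| $\frac1{2s+1}\le a\le\frac3{4s+1}$ | $n^{-s/(2s+2)}$ | same order |
| $\frac3{4s+1}<a\le\frac4{4s+1}$ | $k^{-2s/(4s+1)}$ | polynomially slower |
| $\frac4{4s+1}\le a<\frac2s$ | $(km^{1/4})^{-s/(2s+1)}$ | polynomially slower |
| $a\ge\frac2s$ | $k^{-1/2}$ | same order |

In the second regime, a fast algorithm attains the exponent that [17] obtains for a known order. In the third, adding labels with $k$ observations each does not improve $\rho$. In the fourth, it does again.

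For $d\ge2$, comparing exponents shows that a gap occurs exactly when $\frac d{2s+1}<a<\frac{d+2}{2s}$. In that range $\rho\sim(nk)^{-s/(4s+d+2)}$.

*Remark 1.2* Outside the gap, Theorems 1.1 and 1.3 give unconditional optimality up to $n^\delta$. Inside it, we do not prove that every polynomial-time algorithm fails, and we do not claim that our estimator has low degree. The exponent of its running time depends on $s$.

Theorem 1.3 follows from a general result. Put

$$\Lambda=1+\frac{KD}m+\min\Big\{\sqrt D,\ K\sqrt{\frac Dm}+\frac K{m^{1/4}}\Big\}. \tag{1.3}$$

**Theorem 1.4** *Fix $\delta\in(0,1)$, $A\ge1$ and an integer $r\ge1$. Let $m$ be large, and let $1\le K\le m$, $D\le m^A$, $\sigma_0\ge m^{-A}$ and $\varepsilon\ge0$ be known. Let $\theta_1,\dots,\theta_m$ lie in the unit ball of $\mathbb R^D$. Suppose that for every $u$ there are indices $v_1,\dots,v_r$ and a set $C_u\ni u$ of at least $m/K$ indices such that each $v\in C_u$ satisfies*

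$$\Big\|\theta_v-\theta_u-\sum_{i=1}^r c_i\theta_{v_i}\Big\|\le\varepsilon\quad\text{for some } c_1,\dots,c_r \text{ with }\sum_i|c_i|\le m^{-\delta}. \tag{1.4}$$

*Independently for each $v$, we observe $\lceil m^{2\delta}\rceil$ i.i.d. copies of a vector $Z_v$ with mean $\theta_v$ and covariance at most $\sigma_0^2I$. Then a polynomial-time algorithm returns estimates such that, w.o.p.,*

$$\max_v\|\hat\theta_v-\theta_v\|\le m^\delta\big(\varepsilon+\sigma_0\sqrt\Lambda\big).$$

*Remark 1.3* Condition (1.4) holds with $c_i=0$ whenever each point has $m/K$ points within distance $\varepsilon$. The algorithm combines the iterated projections of tensor powers of Liu and Li [14], a filter in the spirit of list-decodable estimation [5], and matching pursuit [16]. Its key feature is that removing an index from the filter reveals a direction correlated with the mean of that index.

## 2 Some lemmas

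The first two lemmas serve the lower bound. Joint cumulants $\kappa$ of random tensors are taken entry by entry. Let $O$ be a Haar orthogonal $D\times D$ matrix with columns $o_l$. For $K\le D$, put $T_r=\sum_{l\le K}o_l^{\otimes r}$.

**Lemma 2.1** *If $r_1,\dots,r_j\ge2$ are even and $N=\sum_i r_i\le D/2$, then*

$$\|\kappa(T_{r_1},\dots,T_{r_j})\|\le K(2N)^ND^{-N/4}.$$

*Proof* We apply to cumulants the contraction method used for Weingarten functions in [4]. The cumulant tensor is invariant under the orthogonal group. By the first fundamental theorem of invariant theory [21], it equals $\sum_\pi c_\pi\delta_\pi$. Here $\pi$ runs over the pairings of the $N$ slots, and $\delta_\pi$ is the corresponding product of Kronecker symbols. These tensors are linearly independent since $D\ge N/2$.

Allow also $r_i=0$, with $T_0=K$. We show by induction on $N$ that

$$\max_\pi|c_\pi|\le K(j-1)!\,4^{j-1}(2/D)^{N/2}. \tag{2.1}$$

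If some $r_i=0$, the cumulant is $K$ for $j=1$ and zero for $j>1$, so (2.1) holds.

Otherwise take $\pi$ with $|c_\pi|$ maximal and contract the two slots of one of its pairs. In the contracted tensor, the coefficient of the remaining pairing is $Dc_\pi$ plus $N-2$ other coefficients. Its modulus is thus at least $D|c_\pi|/2$.

If both slots belong to one $T_{r_i}$, contraction replaces it by $T_{r_i-2}$, and (2.1) follows by induction.

Suppose instead that they belong to $T_{r_1}$ and $T_{r_2}$. We use the product rule

$$\kappa(U_1,\dots,U_j)=\kappa(U_1U_2,U_3,\dots,U_j)-\sum_{I\subset\{3,\dots,j\}}\kappa(U_1,U_I)\,\kappa(U_2,U_{I^c}).$$

By orthonormality, $T_{r_1}\otimes T_{r_2}$ contracts to $T_{r_1+r_2-2}$. Contracting one slot of $\delta_{\pi'}$ with one slot of $\delta_{\pi''}$ gives a single pairing, which determines $\pi'$ and $\pi''$. Since $\sum_I|I|!\,(j-2-|I|)!=(j-1)!$, induction gives

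$$|c_\pi|\le K4^{j-2}(2/D)^{N/2}\Big[(j-2)!+\frac{2K}D(j-1)!\Big].$$

This proves (2.1). Finally, there are at most $N^{N/2}$ pairings, $\|\delta_\pi\|=D^{N/4}$, and $j\le N/2$. □

The next lemma adapts the cumulant bound of Schramm and Wein [18] to independent blocks of data. Split the $X_i$ into $m$ blocks, and let $Q_v$ be Lebesgue measure on the cube in which block $v$ lies. Let $\Pi_L$ be the orthogonal projection in $L^2(\bigotimes Q_v)$ onto functions of degree at most $L$.

**Lemma 2.2** *Let $\Theta$ be a random parameter and $\theta$ a bounded random vector. Given $\Theta$, suppose that the pair $(\theta,\text{block }1)$ and the blocks $2,\dots,m$ are independent, and that the blocks have uniformly bounded densities $p_v\ge1/2$. Put $\xi=p_1E[\theta\mid\Theta,\text{block }1]$ and $\kappa_A=\kappa(\xi,(p_v)_{v\in A})$, with cumulants taken over $\Theta$. Then every $g$ of degree at most $L$ satisfies*

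$$E\|g-\theta\|^2\ge E\|\theta\|^2-\Gamma,\qquad\Gamma=\sum_{A\subset\{2,\dots,m\}}2^{|A|+1}\|\Pi_L\kappa_A\|_2^2 .$$

*Proof* Write $g=\sum_{B\subset\{2,\dots,m\}}g_B$, where $g_B$ depends on the blocks $\{1\}\cup B$ and is $Q_v$-centred for each $v\in B$. Put $\ell_B=\prod_{v\in B}(p_v-1)$ and

$$G_A=\sum_{B\supset A}\int g_B\,\ell_{B\setminus A}\,dQ_{B\setminus A}.$$

Thus $G_A$ is obtained by centring $g$ in the blocks of $A$ and integrating each other block $v\ne1$ against $p_v$. It has degree at most $L$.

Since $p_v\ge1/2$, every function $h$ of block $v$ satisfies

$$\int h^2p_v\,dQ_v\ge\Big(\int hp_v\,dQ_v\Big)^2+\frac12\operatorname{Var}_{Q_v}(h).$$

Take the tensor product over $v\geq 2$ of these inequalities between nonnegative quadratic forms, use $p_1\ge1/2$, and apply Jensen's inequality in $\Theta$. This gives

$$E\|g\|^2\ge\sum_A2^{-|A|-1}\|EG_A\|_2^2 .$$

The moment-cumulant identity $E[\xi\ell_B]=\sum_{A\subset B}\kappa_AE\ell_{B\setminus A}$ now yields

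$$E\langle g,\theta\rangle=\sum_B\langle g_B,E[\xi\ell_B]\rangle=\sum_A\langle EG_A,\Pi_L\kappa_A\rangle\le\big(\Gamma E\|g\|^2\big)^{1/2}.$$

Expanding $E\|g-\theta\|^2$ finishes the proof. □

For the upper bounds we need the following standard facts.

**Median estimate** If a real variable has standard deviation at most $\sigma$, the median of $\lceil\ln^2m\rceil$ independent copies is w.o.p. within $2\sigma$ of its mean. This follows from Chebyshev's and Hoeffding's inequalities.

**Matrix Bernstein and Chernoff inequalities** ([19]) Let $W_v$ be independent $p\times p$ matrices with $\|W_v\|\le b$. If they are centred, and both $\|\sum EW_vW_v^T\|$ and $\|\sum EW_v^TW_v\|$ are at most $\nu$, then

$$P\Big(\Big\|\sum W_v\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2\nu+2bt/3}\Big).$$

If instead they are positive semidefinite, this probability is at most $p2^{-t/b}$ for $t\ge6\|\sum EW_v\|$.

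Let $U_v$ be at most $m$ independent random vectors, in a space of dimension polynomial in $m$, with means $\mu_v$. Suppose that $E\|U_v\|^2\le\mathcal E$ and $\sum_v\operatorname{Cov}U_v\preceq\nu I$. Fix $\beta\in(0,1/2]$. Put $\bar U_v=U_v1\{\|U_v\|^2\le\mathcal E/\beta^2\}$, let $\bar U_v'$ be independent copies, and define

$$S=\sum_v\mu_v\mu_v^T,\qquad\hat S=\frac12\sum_v\big(\bar U_v\bar U_v'^{\,T}+\bar U_v'\bar U_v^T\big).$$

**Lemma 2.3** *If $\eta\ge(\mathcal E+\sqrt{\mathcal E\nu})\ln^2m$, then w.o.p. the following hold.*

(i) *$\hat S\preceq2S+2(\nu+\eta)I$ and $S\preceq8\hat S+4(\nu+\eta)I$.*

(ii) *Suppose also that $\|EU_vU_v^T\|\le2$ for all $v$. For $t\ge\eta$, the spectral projection $P$ of $\hat S$ on $(t,\infty)$ has rank at most $6m/t$. If $\|\mu_v-\mu\|\le\beta$ for all $v$ in a set $C$, then*

$$\|(I-P)\mu\|\le3\beta+\sqrt{3t/|C|}.$$

*Proof* Let $\bar\mu_v=E\bar U_v$ and $\bar S=\sum\bar\mu_v\bar\mu_v^T=E\hat S$. Truncation occurs with probability at most $\beta^2$, so

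$$\langle x,\mu_v-\bar\mu_v\rangle^2\le\beta^2E\langle x,U_v\rangle^2. \tag{2.2}$$

Hence $S\preceq2\bar S+\frac12(S+\nu I)$, that is, $S\preceq4\bar S+\nu I$. Also $\bar S\preceq\sum E\bar U_v\bar U_v^T\preceq S+\nu I$.

Let $G=(\bar S+\eta I)^{-1/2}$. The centred versions of $G\bar U_v\bar U_v'^{\,T}G$ have norm at most $2\mathcal E/(\beta^2\eta)$. Their variance parameter is at most

$$\frac{\mathcal E}\eta\|G(S+\nu I)G\|\le\frac{\mathcal E}\eta\Big(4+\frac{2\nu}\eta\Big).$$

Both bounds are $O(\ln^{-2}m)$. Bernstein's inequality gives $\|G(\hat S-\bar S)G\|\le1/2$ w.o.p., and therefore

$$\hat S\preceq\tfrac32\bar S+\tfrac12\eta I,\qquad\bar S\preceq2\hat S+\eta I.$$

This proves (i).

For (ii), the quadratic form $\bar S$ is at least $t/3$ on the range of $P$, and $\operatorname{tr}\bar S\le2m$. This bounds the rank. If $x$ is a unit vector with $Px=0$, then $x^T\bar Sx\le3t$, so $\langle x,\bar\mu_v\rangle^2\le3t/|C|$ for some $v\in C$. By (2.2), $\|\bar\mu_v-\mu\|\le3\beta$. □

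## 3 Proofs of lower bounds

Both proofs use the following functions. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|_2=1$. Fix a nonzero $\chi\in C_c^\infty((\frac14,\frac34))$ that is odd about $1/2$ and satisfies $|\chi|\le1$. Its moments $\omega_r=\int\chi^r$ vanish for odd $r$.

Let $K\le D\le K^d$ be integers. Take $D$ disjoint cubes of side $1/\lceil D^{1/d}\rceil$ in $[0,1]^d$, and let $\psi_1,\dots,\psi_D$ be the $L^2$-normalized copies of $\psi$ on them. Put $\chi_l(t)=\chi(Kt-l+1)$ and

$$f_\Theta(x,t)=1+\sum_{i\le D}\sum_{l\le K}\Theta_{il}\psi_i(x)\chi_l(t).$$

The summands have disjoint supports and scales at least $1/K$. Hence there is $c_0>0$ such that

$$\max|\Theta_{il}|\le c_0K^{-s}D^{-1/2}\quad\Longrightarrow\quad f_\Theta\in\mathcal F\ \text{ and }\ \tfrac12\le f_\Theta\le\tfrac32. \tag{3.1}$$

Let $k_v$ be the number of observations with label $v$.

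*Proof of the lower bound in Theorem 1.1* First take $f_*=1+ct\psi(x)$ with small $c$. Then $\langle\hat f_v,\psi\rangle/c$ estimates $t_v$, and the Fisher information given the labels is $O(k_v)$. Apply the van Trees inequality [20] with the density $2\sin^2\pi t$, which is at most twice the uniform density. It gives

$$\mathcal R(\hat f)\gtrsim E(1+k_1)^{-1}\gtrsim k^{-1}. \tag{3.2}$$

Next take $K=\lceil\max(k^{1/(2s+d)},n^{1/(2s+d+1)})\rceil$ and $D=K^d$. Let $\Theta_{il}=\pm\alpha/\sqrt D$ with independent uniform signs, where $\alpha=cK^{-s}$. Reveal the positions and condition on them and on the labels. Put $w_l=\sum_v\chi_l(t_v)^2$ and $n_l=\sum_vk_v\chi_l(t_v)^2$.

Changing the sign of $\Theta_{il}$ has Kullback divergence $O(\alpha^2n_l/D)$. Assouad's lemma and Pinsker's inequality [20] give

$$\mathcal R(\hat f)\gtrsim\frac{\alpha^2}m\sum_lE\big[w_l(1-C\alpha^2n_l/D)\big].$$

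Here $Ew_l=\omega_2m/K$ and $E[w_ln_l]=kEw_l^2\le k(1+m/K)Ew_l$. Also $\alpha^2k(1+m/K)/D\le2c^2$. For small $c$ we obtain $\mathcal R(\hat f)\gtrsim\alpha^2$. Together with (3.2), this is the claim. □

*Proof of Theorem 1.2* By Theorem 1.1, it suffices to prove $\mathcal R(\hat f)\gtrsim n^{-2\delta}\rho_1^2$ for small $\delta$ and degree $L\le n^{\delta/2}$.

Put $K=\lceil\rho_1^{-1/s}\rceil$. By (1.2), one of the two choices $(D,q)=(K^d,2)$ and $(D,q)=(K,4)$ satisfies

$$kK^{-2s}\le\sqrt D\,\min\{1,(K^2/m)^{1/q}\}. \tag{3.3}$$

Indeed, the first choice works if $m\le K^2$. Otherwise the two right-hand sides are $K^{1+d/2}m^{-1/2}$ and $Km^{-1/4}$. Fix such a choice. For small $\delta$ we have $D\ge2(L+1)$.

Let $O$ be Haar distributed, conditioned on $\max|O_{il}|\le n^\delta/\sqrt D$. Put $\varepsilon=c_0n^{-\delta}K^{-s}$ and $\Theta=\varepsilon(o_1,\dots,o_K)$. By (3.1), this defines a prior on $\mathcal F$.

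The discarded event has probability $p_*\le2D^2e^{-n^{2\delta}/2}$. Since $\|T_r\|\le K$, the formula for cumulants in terms of moments shows that conditioning changes a cumulant of at most $L+1$ tensors by at most $2p_*(K(L+1))^{L+1}$ in norm. This is smaller than $D^{-L-1}$. So for $N\le L+1$, Lemma 2.1 holds under our prior with an extra factor 2.

Fix labels with $\max_vk_v\le2k$, an event of probability at least $1/2$. Group the $X_i$ by label. The coefficient vector of $f_\Theta(\cdot,t_v)$ on $\Psi=(\psi_i)_{i\le D}$ is $\theta_v=\varepsilon\sum_l\chi_l(t_v)o_l$, and

$$E[\theta_v^{\otimes r}\mid\Theta]=\varepsilon^r\omega_rT_r/K\qquad(r\ge1).$$

We apply Lemma 2.2 with $\theta=\theta_1$ and $g=\langle\hat f_1,\Psi\rangle$. Since $\theta_v=0$ with probability at least $1/2$, we have $p_v\ge1/2$. Expanding the product $\prod_i(1+\langle\theta_v,\Psi(X_i)\rangle)$ over block $v$ gives

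$$p_v=1+\sum_{I\ne\emptyset}\frac{\varepsilon^{|I|}\omega_{|I|}}K\Big\langle T_{|I|},\bigotimes_{i\in I}\Psi(X_i)\Big\rangle,\qquad
\xi=\sum_I\frac{\varepsilon^{|I|+1}\omega_{|I|+1}}K\Big\langle T_{|I|+1},\bigotimes_{i\in I}\Psi(X_i)\Big\rangle .$$

Here $I$ runs over subsets of block $v$ and block 1, respectively. In $\xi$ one slot is left free.

The products $\prod_{i\in I}\psi_{j_i}(X_i)$ are orthonormal, and $\Pi_L$ keeps exactly those with $|I|\le L$. Thus, for $|A|=j$,

$$\|\Pi_L\kappa_A\|_2^2\le\sum_{r_0,\dots,r_j}(2k)^{N-1}\varepsilon^{2N}K^{-2j-2}\|\kappa(T_{r_0},\dots,T_{r_j})\|^2,$$

where the $r_i\ge2$ are even and $N=\sum r_i\le L+1$.

If $D=K$, then $T_2$ is the identity and so is deterministic. Cumulants of order at least two that contain it vanish. In both cases we may therefore require $r_1,\dots,r_j\ge q$.

Put $z=8(L+1)^2k\varepsilon^2/\sqrt D$. By (3.3), $z\lesssim n^{-\delta}\min\{1,(K^2/m)^{1/q}\}$. There are at most $m^j$ sets $A$ of size $j$, so Lemma 2.1 gives

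$$\Gamma\le\frac4k\sum_{j\ge0}\Big(\frac{2m}{K^2}\Big)^j\sum_{r_0,\dots,r_j}z^N\le\frac4k\sum_{j\ge0}\Big(\frac{4mz^q}{K^2}\Big)^j\le\frac8k .$$

The same argument applies to every label, and $E\|\theta_v\|^2=\omega_2\varepsilon^2$. By Bessel's inequality and Lemma 2.2,

$$2\mathcal R(\hat f)\ge\omega_2\varepsilon^2-8/k.$$

With (3.2), this gives $\mathcal R(\hat f)\gtrsim\varepsilon^2\sim n^{-2\delta}\rho_1^2$. □

## 4 Proofs of upper bounds

*Proof of the upper bound in Theorem 1.1* Given the positions, $g(x,v)=f_*(x,t_v)$ is the density of the data with respect to the uniform probability on $[0,1]^d\times[m]$. Let $\mathcal N$ be a finite, uniformly bounded class, and let $\hat g$ minimize $\|h\|_2^2-\frac2n\sum_ih(X_i,Y_i)$ over $h\in\mathcal N$. The variance of $(h-h')(X,Y)$ is at most $H\|h-h'\|_2^2$. So the scalar Bernstein inequality and a union bound give the usual estimate

$$E\|\hat g-g\|_2^2\lesssim\min_{h\in\mathcal N}\|h-g\|_2^2+n^{-1}\ln(2|\mathcal N|).$$

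An $s$-Hölder ball in $j$ variables has a uniform $\eta$-net of log-cardinality $O(\eta^{-j/s})$ [11]. A separate net for each label gives risk $O(\eta^2+\eta^{-d/s}/k)$. A net for $f_*$, combined with a grid of polynomial size for each position, gives $O(\eta^2+\eta^{-(d+1)/s}/n+k^{-1}\ln n)$. Optimize $\eta$ and take the better class. □

We turn to Theorem 1.4. Put

$$\gamma=m^{-\delta},\qquad\sigma=\gamma/\sqrt\Lambda,\qquad w=m/K.$$

Every step below uses new copies of the $Z_v$ and is analysed conditionally on the earlier steps. The main task is to find one direction weakly correlated with a given mean.

**Proposition 4.1** *Let $u\in V\subset[m]$ be given. Let $Z_v$, $v\in V$, be independent vectors in a space of dimension at most $D$, with means $\|\theta_v\|\le1$ and covariances at most $\sigma^2I$. Suppose that $\|\theta_u\|\ge1/16$ and that*

$$C=\{v\in V:\|\theta_v-\theta_u\|\le\gamma\}$$

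*has at least $w$ elements. From $O(\ln^2m)$ copies of each $Z_v$, one can compute in polynomial time a list of unit vectors that w.o.p. contains some $b$ with $|\langle b,\theta_u\rangle|\ge\sqrt\gamma$.*

*Proof* Suppose first that the minimum in (1.3) is $\sqrt D$. Put $\Delta_v=\|\theta_v-\theta_u\|^2$. The statistic $\langle Z_v-Z_u,Z_v'-Z_u'\rangle$ has mean $\Delta_v$ and variance at most $4\sigma^2\Delta_v+4\sigma^4D$. Its median estimate $\hat\Delta_v$ is therefore within $\Delta_v/2+12\gamma^2$ of $\Delta_v$.

The set $\{v:\hat\Delta_v\le14\gamma^2\}$ contains $C$, and its members satisfy $\Delta_v\le52\gamma^2$. The average of the $Z_v$ over this set has covariance at most $(\sigma^2/w)I$. Its coordinatewise median estimate lies within $\sqrt{52}\gamma+2\sigma\sqrt{D/w}\le10\gamma$ of $\theta_u$. The direction of this estimate is the required vector.

In the remaining case, $m\ge K^2$, so

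$$w\ge\sqrt m\ge K,\qquad\sigma^2\max\Big\{1,\frac{KD}m,K\sqrt{\frac Dm},\frac K{m^{1/4}}\Big\}\le\gamma^2. \tag{4.1}$$

Put $J=\lceil2/\delta\rceil$, $\beta=64^{-J}/4$, $\eta=\beta^2w/3$ and $h=6m/\eta\sim K$.

**Step 1: separating the directions of large variance.** Apply Lemma 2.3 to $U_v=Z_v$, with $\mathcal E=1+\sigma^2D$ and $\nu=m\sigma^2$. Its condition holds because (4.1) gives $(\mathcal E+\sqrt{\mathcal E\nu})/w\lesssim m^{-1/2}+\gamma$.

Let $t=\max(\eta,m\sigma^2/\beta^2)$. Let $P_+$ and $P_1$ be the spectral projections of $\hat S$ on $(t,\infty)$ and $(\eta,t]$. The rank of $P_+$ is at most $6\beta^2/\sigma^2$. Coordinatewise medians in its range thus estimate $P_+\theta_u$ within $5\beta$. Add the direction of this estimate to the list.

If $\|P_+\theta_u\|\ge1/50$, we are done. Otherwise Lemma 2.3(ii) gives

$$\|P_1\theta_u\|\ge\tfrac1{16}-\tfrac1{50}-4\beta\ge\tfrac1{32}.$$

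In particular $P_1\ne0$, so $t=m\sigma^2/\beta^2$. With $\zeta_v=P_1\theta_v$, Lemma 2.3(i) gives

$$\Big\|\sum_v\zeta_v\zeta_v^T\Big\|\lesssim m\sigma^2. \tag{4.2}$$

**Step 2: compressing tensor powers.** For $2\le j\le J$ we construct orthogonal projections $P_j$ on the $j$th tensor power such that

$$P_j\preceq P_{j-1}\otimes P_1,\qquad\operatorname{rank}P_j\le h,\qquad\|P_j\theta_u^{\otimes j}\|\ge64^{-j}. \tag{4.3}$$

The last two properties hold for $j=1$.

Let $\Sigma_v=\operatorname{Cov}(P_1Z_v)$. The tensor product of $j$ independent copies of $P_1Z_v$ has covariance

$$(\zeta_v\zeta_v^T+\Sigma_v)^{\otimes j}-(\zeta_v\zeta_v^T)^{\otimes j}\preceq2^j\sigma^2I. \tag{4.4}$$

For $j\ge2$, the sum of these covariances over $v$ has norm $O(m\sigma^4)$. To see this, expand the tensor power. Terms with at least two factors $\Sigma_v$ have norm at most $\sigma^4$. A term with one such factor is, up to the order of the factors, at most $\sigma^2\zeta_v\zeta_v^T\otimes I$, and (4.2) applies.

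Given $P_{j-1}$, apply Lemma 2.3 to

$$U_v=(P_{j-1}\otimes P_1)\big(Z_v^{(1)}\otimes\dots\otimes Z_v^{(j)}\big).$$

We can take $\nu\lesssim m\sigma^4$ and, by (4.4), $\mathcal E=(1+2^J\sigma^2h)^2$. By (4.1),

$$\frac{\mathcal E+\sqrt{\mathcal E\nu}}w\lesssim\frac1{\sqrt m}+\frac{\sigma^4K^3}m+\frac{\sigma^2K}{\sqrt m}+\frac{\sigma^4K^2}{\sqrt m}\lesssim m^{-1/2}+\gamma^2 .$$

The last of the four terms is the source of the threshold $K/m^{1/4}$.

Let $P_j$ be the spectral projection on $(\eta,\infty)$. For $v\in C$, the means of $U_v$ and $U_u$ differ by at most $j\gamma\le\beta$. Lemma 2.3(ii) gives the rank bound and

$$\|P_j\theta_u^{\otimes j}\|\ge64^{-(j-1)}/32-4\beta\ge64^{-j}.$$

This proves (4.3). Each $P_j$ is stored in a basis of the range of $P_{j-1}\otimes P_1$, which has dimension at most $h^2$. The algorithm stops if a rank exceeds $h$.

**Step 3: filtering.** Start with $\phi_v=1$ for all $v\in V$, and perform stages $j=1,\dots,J$. At the start of stage $j$, define

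$$\tau_{j-1}=\Big\|\sum_v\phi_v\phi_v^T\Big\|,\qquad M_vz=P_j(\phi_v\otimes z).$$

Note that

$$\sum_vM_vM_v^T\preceq\tau_{j-1}I. \tag{4.5}$$

To *remove* $v$ means to set $\phi_v$ and $M_v$ to zero. Put $\mathcal E_0=(1+\sigma^2K)\ln m$. Stage $j$ has three parts.

(a) Remove each $v$ with $\|\phi_v\|^2+\sigma^2\|M_v\|_F^2>\mathcal E_0$.

(b) Repeat the following $J$ times. Form $\hat S$ from $U_v=M_vZ_v$, with $\mathcal E=\mathcal E_0$, and compute an eigenbasis $(x_i)$ in the range of $P_j$. Add all directions $b_{iv}=M_v^Tx_i/\|M_v^Tx_i\|$ with nonzero denominator to the list. Remove $v$ if, for some $i$, the median estimate of $\langle b_{iv},\theta_v\rangle$ exceeds $2\sqrt\gamma$ in modulus.

(c) Replace $\phi_v$ by $M_vZ_v$ if $\|M_vZ_v\|^2\le\mathcal E_0$, and by zero otherwise.

Let $\tau_J$ be defined in the same way after the last stage. We claim that w.o.p.

$$\tau_j\lesssim\Omega,\qquad\text{where }\ \Omega=\sqrt\gamma\,\tau_{j-1}+\mathcal E_0\ln^2m. \tag{4.6}$$

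Let $S$ and $S'\preceq S$ be the values of $\sum_v(M_v\theta_v)(M_v\theta_v)^T$ before and after one repetition of (b). By (a) and (4.5), Lemma 2.3(i) applies with $\nu=\sigma^2\tau_{j-1}$. Its smallest admissible threshold gives

$$\hat S\preceq2S+O(\Omega)I,\qquad S\preceq8\hat S+O(\Omega)I.$$

The surviving indices satisfy $|\langle b_{iv},\theta_v\rangle|\le3\sqrt\gamma$. Hence (4.5) gives, for every $i$,

$$x_i^TS'x_i\le9\gamma\sum_v\|M_v^Tx_i\|^2\le9\gamma\tau_{j-1}.$$

Let $P$ project on the top $p$ eigenvectors of $\hat S$. Then

$$\operatorname{tr}(PS'P)\le9\gamma\tau_{j-1}p,\qquad\|P^\perp S'P^\perp\|\le16\lambda_{p+1}(S)+O(\Omega).$$

Since $S'\preceq2PS'P+2P^\perp S'P^\perp$, it follows that

$$\lambda_{\lfloor\sqrt\gamma p\rfloor+1}(S')\le32\lambda_{p+1}(S)+O(\Omega).$$

Start from $p=\operatorname{rank}P_j$, for which $\lambda_{p+1}=0$. Since $\gamma^{J/2}h<1$, after $J$ repetitions we have $\|S\|\lesssim\Omega$.

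In part (c), the expectation of the new $\sum_v\phi_v\phi_v^T$ is at most $S+\sigma^2\tau_{j-1}I$, and each summand has norm at most $\mathcal E_0$. The matrix Chernoff inequality proves (4.6).

Now $\tau_0\le m$ and $m\gamma^{J/2}\le1$. Iterating (4.6) and using (4.1), we obtain

$$\tau_J\lesssim(1+\sigma^2K)\ln^3m=o(w). \tag{4.7}$$

**Step 4: the filter finds a direction.** Let $Z_v^{(j)}$ be the copy reserved for part (c) of stage $j$, and put

$$\Phi_{j,v}=P_j\big(Z_v^{(1)}\otimes\dots\otimes Z_v^{(j)}\big),\qquad \Phi_{0,v}=1.$$

Unless it has been set to zero, $\phi_v$ equals $\Phi_{j,v}$ after stage $j$. By (4.3) and (4.4),

$$E\|\Phi_{j,v}\|^2\lesssim1+\sigma^2K,\qquad E\|P_j(\Phi_{j-1,v}\otimes\cdot\,)\|_F^2\le2h.$$

By Markov's inequality, the sequence $(\Phi_{j,v})_j$ passes all the tests in (a) and (c) with probability $1-O(1/\ln m)$.

Let $x$ be the direction of $P_J\theta_u^{\otimes J}$. For $v\in C$, the variable $\langle x,\Phi_{J,v}\rangle$ has mean at least $64^{-J}-J\gamma$ and variance $O(\sigma^2)$. So it exceeds $64^{-J}/2$ with probability tending to one.

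Given the projections, these events are independent across $v$. Since $w\ge\sqrt m$, w.o.p. at least $w/2$ members of $C$ have both properties. If none of them were removed in part (b), we would have $\tau_J\gtrsim w$, contrary to (4.7).

Hence some $v\in C$ is removed in part (b). The direction responsible is on the list, and it satisfies

$$|\langle b_{iv},\theta_u\rangle|\ge2\sqrt\gamma-2\sigma-\gamma\ge\sqrt\gamma.\qquad\square$$

*Proof of Theorem 1.4* Put $R_*=(\varepsilon+\sigma_0\sqrt\Lambda)/\gamma$. Suppose that we have estimates with $\max_v\|\hat\theta_v-\theta_v\|\le R$, where $R\ge R_*$. We show how to replace $R$ by $R\sqrt{1-\gamma}$.

Fix $u$. For each tuple $(v_1,\dots,v_r)\in[m]^r$, let $W$ be the span of $\hat\theta_u,\hat\theta_{v_1},\dots,\hat\theta_{v_r}$, and let $\Pi$ project on $W^\perp$. Run the algorithm of Proposition 4.1 in $W^\perp$ on the vectors

$$\Pi Z_v/(4R),\qquad v\in V=\{v:\|\Pi\hat\theta_v\|\le3R\}.$$

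Their means lie in the unit ball and their covariances are at most $\sigma^2I$. Collect the resulting directions, together with an orthonormal basis of each $W$, in one list. All runs, for all $u$, may share the same new copies.

Put $y=(\theta_u-\hat\theta_u)/(4R)$, so that $\|y\|\le1/4$. We claim that if $\|y\|\ge1/8$, the list w.o.p. contains some $b$ with $|\langle b,y\rangle|\ge\sqrt\gamma$.

Consider the tuple supplied by (1.4). Since $\|\Pi\theta_{v_i}\|\le R$, every $v\in C_u$ satisfies

$$\|\Pi(\theta_v-\theta_u)\|\le\varepsilon+\gamma R\le2\gamma R.$$

Also $\|\Pi\theta_u\|\le R$. Hence $C_u\subset V$, and the normalized means of its members lie within $\gamma$ of $\Pi\theta_u/(4R)=\Pi y$.

If $\|\Pi y\|\ge1/16$, Proposition 4.1 proves the claim. Otherwise the component of $y$ in $W$ has norm at least $1/16$. Then some basis vector of $W$ satisfies $|\langle b,y\rangle|\ge1/(16\sqrt{r+1})\ge\sqrt\gamma$.

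Now estimate every $\langle b,y\rangle$ by a median $\hat c_b$, with error at most $2\sigma$. Choose $b$ with $|\hat c_b|$ largest, and add $4R\hat c_bb$ to $\hat\theta_u$. The new normalized error $y'$ satisfies

$$\|y'\|^2\le\|y\|^2-\langle b,y\rangle^2+4\sigma^2.$$

If $\|y\|\ge1/8$, then $|\langle b,y\rangle|\ge\sqrt\gamma-4\sigma\ge\sqrt\gamma/2$. So $\|y'\|^2\le(1-\gamma)/16$, whether or not $\|y\|\ge1/8$. Updating all $u$ simultaneously gives the required reduction of $R$.

Start with $\hat\theta_v=0$ and $R=1$, and stop when $R<R_*$. This takes $O(\gamma^{-1}\ln m)$ rounds. It uses $O(\gamma^{-1}\ln^3m)\le m^{2\delta}$ copies of each $Z_v$, and each round makes $m^{r+1}$ polynomial-time calls. □

*Proof of Theorem 1.3* It suffices to obtain the bound $O(m^{6\delta}\rho^2)$ for all small $\delta$. Put $r=\lceil s\rceil$ and $\ell=\rho^{1/s}$.

Take the multiwavelet space [1] of piecewise polynomials, of degree less than $r$ in each variable, on dyadic cubes of side $2^{-j}\sim\ell$. It has an orthonormal basis $\varphi=(\varphi_i)_{i\le D}$ with $D\sim\ell^{-d}$. Let $\theta_v=\langle f_*(\cdot,t_v),\varphi\rangle$. By Taylor's theorem, the projection error is $O(\rho)$.

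With overwhelming probability, every label occurs at least $k/2$ times, and every interval in $[0,1]$ of length $x\ge m^{-1}\ln^3m$ contains at least $xm/4$ positions. The second property also holds for a permuted grid. We condition on positions and labels with these properties.

Split the observations of each label into $T=\lceil m^{2\delta}\rceil$ groups of size $n_0=\lfloor k/(2T)\rfloor$. The averages of $\varphi(X_i)$ over these groups are i.i.d. copies of a vector with mean $\theta_v$. Since $f_*\le H$, its covariance is at most $\sigma_0^2I$, where $\sigma_0^2=H/n_0\lesssim m^{2\delta}/k$.

We verify (1.4) with $K=\min(m,m^{2\delta}/\ell)$ and $\varepsilon\sim\rho$. If $K=m$, take $C_u=\{u\}$.

Otherwise $\ell>m^{2\delta-1}$. Take an interval $I\subset[0,1]$ of length $\ell$ containing $t_u$. Choose positions $t_{v_1},\dots,t_{v_r}\in I$ at mutual distances at least $\ell/(2r)$, and let $q_1,\dots,q_r$ be their Lagrange polynomials. On $I$ we have $|q_i|\lesssim1$ and $|q_i'|\lesssim1/\ell$. Taylor's theorem in $t$ gives, for $t_v\in I$,

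$$\Big\|\theta_v-\theta_u-\sum_i\big(q_i(t_v)-q_i(t_u)\big)\theta_{v_i}\Big\|\lesssim\ell^s=\rho .$$

If $|t_v-t_u|\le c\gamma\ell$ for a small constant $c$, the coefficients have absolute sum at most $\gamma$. There are at least $c\gamma\ell m/4\ge m/K$ such indices. This proves (1.4).

By (1.2) and (1.3), $\Lambda\lesssim m^{2\delta}k\rho^2$. Theorem 1.4, applied after division by $H$, gives w.o.p.

$$\max_v\|\hat\theta_v-\theta_v\|\lesssim m^{3\delta}\rho.$$

Project each $\hat\theta_v$ onto the ball of radius $H$ and put $\hat f_v=\langle\hat\theta_v,\varphi\rangle$. If some label occurs too rarely, put $\hat f=0$. The loss is then bounded, so the exceptional events contribute $o(\rho^2)$. Hence $\mathcal R(\hat f)\lesssim m^{6\delta}\rho^2$. □

## References

1. Alpert, B.K.: A class of bases in $L^2$ for the sparse representation of integral operators. SIAM J. Math. Anal. **24**, 246–262 (1993)
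2. Carpentier, A., Verzelen, N.: Low-degree lower bounds for clustering in moderate dimension. Preprint (2026)
3. Chesneau, C., Dewan, I., Doosti, H.: Nonparametric estimation of a two dimensional continuous-discrete density function. Stat. Methodol. **18**, 64–78 (2014)
4. Collins, B., Matsumoto, S.: Weingarten calculus via orthogonality relations: new applications. ALEA **14**, 631–656 (2017)
5. Diakonikolas, I., Kane, D.M., Stewart, A.: List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In: Proc. STOC (2018)
6. Even, B., Giraud, C., Verzelen, N.: Computation-information gap in high-dimensional clustering. In: Proc. COLT (2024)
7. Flammarion, N., Mao, C., Rigollet, P.: Optimal rates of statistical seriation. Bernoulli **25**, 623–653 (2019)
8. Gao, C., Lu, Y., Zhou, H.H.: Rate-optimal graphon estimation. Ann. Stat. **43**, 2624–2652 (2015)
9. Hall, P., Titterington, D.M.: On smoothing sparse multinomial data. Aust. J. Stat. **29**, 19–37 (1987)
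10. Hu, L., Zeng, X., Wang, J.: Wavelet optimal estimations for a two-dimensional continuous-discrete density function over $L^p$ risk. J. Inequal. Appl. (2018)
11. Kolmogorov, A.N., Tikhomirov, V.M.: $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. Amer. Math. Soc. Transl. (2) **17**, 277–364 (1961)
12. Kunisky, D.: Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. Ann. Stat. **53** (2025)
13. Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C., Zdeborová, L.: Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. In: Proc. Allerton Conference (2016)
14. Liu, A., Li, J.: Clustering mixtures with almost optimal separation in polynomial time. In: Proc. STOC (2022)
15. Luo, Y., Gao, C.: Computational lower bounds for graphon estimation via low-degree polynomials. Ann. Stat. **52** (2024)
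16. Mallat, S.G., Zhang, Z.: Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process. **41**, 3397–3415 (1993)
17. Norets, A., Pelenis, J.: Adaptive Bayesian estimation of mixed discrete-continuous distributions under smoothness and sparsity. arXiv:1806.07484 (2018)
18. Schramm, T., Wein, A.S.: Computational barriers to estimation from low-degree polynomials. Ann. Stat. **50**, 1833–1858 (2022)
19. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
20. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
21. Weyl, H.: The Classical Groups. Princeton University Press, Princeton (1939)
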